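# Spurious Minima and the Critical Smoothing Scale in Robust Synchronization of Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation is a standard loss for synchronizing rotations in the presence of outliers. We study its landscape on $\mathrm{SO}(d)^n$ under random corruption, for fixed $d\ge2$, fixed inlier ratio $p\in(0,1)$, fixed observation ratio $q\in(0,1]$, and $n\to\infty$. With high probability, the number of *sharp spurious local minimizers* exceeds any fixed exponential in $n$. One of them is close, in root mean square, to a uniformly random point. We then smooth each residual $r$ to $\sqrt{\delta^2+r^2}$ and find a *phase transition* on $\mathrm{SO}(3)$ at $\delta=n^{-1+o(1)}$. For $\delta\le n^{-1-\varepsilon}$ there are exponentially many spurious local minimizers. For $C\log n/n\le\delta\le1/C$ there is exactly one second-order critical point up to a global rotation, and each of its blocks is within $\delta$ of the truth. This uniqueness holds for every $d$ and requires no relaxation.

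## 1. Introduction

Structure from motion, sensor network localization and cryo-electron microscopy all require estimating orientations from unreliable pairwise comparisons [5, 14]. In the usual model, the unknowns are $X_1^*,\dots,X_n^*\in\mathrm{SO}(d)$. For each edge of an Erdős–Rényi graph $([n],\mathcal E)\sim\mathcal G(n,q)$, one independently observes
$$
Y_{ij}=Y_{ji}^T=\begin{cases}X_i^{*T}X_j^*&\text{with probability }p\quad\text{(an inlier)},\\ \text{a Haar-distributed rotation}&\text{with probability }1-p\quad\text{(an outlier)}.\end{cases}
$$
The least absolute deviation estimator minimizes
$$
f(X)=\sum_{ij\in\mathcal E}\|X_i^TX_j-Y_{ij}\|_F,\qquad X\in \mathrm{SO}(d)^n. \tag{1}
$$

Wang and Singer [14] analyzed a semidefinite relaxation of (1). Liu, Deng, Li, Chen and So [7] studied (1) itself. For $p>2/(2+\sqrt2)$ and sufficiently dense graphs, they obtained global sharpness at $X^*$ and local linear convergence of a subgradient method. Liu, Li and So [8] proved convergence from a spectral initialization when $p^7q^2\gtrsim\log n/n$. These results do not say whether $f$ has other local minimizers.

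Spurious minimizers or fixed points of least absolute deviation losses are known for specially constructed data [5, 9]. Maunu and Lerman [9] note that they are rarely met in practice and call for an explanation. Wilson and Bindel [16] study local minima of intrinsic-metric rotation averaging, including experiments with outliers. The landscape guarantees in [6, 10] concern rank relaxations of least squares. More broadly, smooth empirical losses inherit the landscape of their expectation under suitable conditions [11]. Wang, Díaz and Jiang [15] recently showed, for robust phase retrieval, that nonsmooth losses need not.

**Our main results.** We fix $d,p,q$, with $0<p<1$, and let $n\to\infty$. We show that (1) typically has superexponentially many sharp spurious local minimizers, even if only one measurement in a million is corrupted. All of them are shallow: the barrier between any of them and $X^*$ is $O(n\log n)$, whereas $f$ has order $n^2$. On $\mathrm{SO}(3)$ we determine the exact exponent of the amount of smoothing needed to remove them.

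## 2. Problem Formulation and Preliminaries

Solvers for (1) often smooth or reweight the loss [3, 4]. We consider the family
$$
f_\delta(X)=\sum_{ij\in\mathcal E}\sqrt{\delta^2+\|X_i^TX_j-Y_{ij}\|_F^2},\qquad 0\le\delta\le1,
$$
so that $f_0=f$ and $0\le f_\delta-f\le\delta n^2$.

**Conventions.** Throughout, $d\ge2$, $p\in(0,1)$ and $q\in(0,1]$ are fixed. The parameter $\delta$ may depend on $n$ but not on the data. "Whp" means with probability tending to one, and $c,C$ are positive constants independent of $n$ and $\delta$. We write $G=\mathrm{SO}(d)$, $\mathfrak g$ for the skew-symmetric matrices, $D=\dim G$, and $|\cdot|$ for the Frobenius norm. For $u\in\mathfrak g^n$, put $e^uX=(e^{u_i}X_i)_i$ and $|u|_\infty=\max_i|u_i|$.

Points are counted up to a global rotation, and $\operatorname{dist}(X,X')^2=\min_{Q\in G}\sum_i|X_i-QX_i'|^2$. A local minimizer is *spurious* if it is not global. A local minimizer $X$ of $f$ is *sharp* if $f(X')-f(X)\ge\alpha\operatorname{dist}(X',X)$ for some $\alpha>0$ and all $X'$ near $X$. A *second-order critical point* has zero Riemannian gradient and positive semidefinite Riemannian Hessian.

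In the proofs we substitute $X_iX_i^{*T}$ for $X_i$ and $X_i^*Y_{ij}X_j^{*T}$ for $Y_{ij}$. Thus we may assume $X_i^*=I$. Define
$$
Z_{ij}=X_iY_{ij}X_j^T,\qquad h(Z)=\sqrt{\delta^2+|Z-I|^2},\qquad g(Z)=\frac{Z-Z^T}{2h(Z)},
$$
with $g(I)=0$. Then $f_\delta(X)=\sum_{ij\in\mathcal E}h(Z_{ij})$. We call
$$F_i(X)=\sum_{j:\,ij\in\mathcal E}g(Z_{ij})$$
the *force* on $i$. Since $g(Z^T)=-g(Z)$, the forces sum to zero, and the pair $ij$ contributes $pq\,g(X_iX_j^T)$ to $\mathbb EF_i(X)$. Moreover,
$$
|g|\le1,\qquad |g(Z)-g(Z')|\le 2|Z-Z'|/h(Z). \tag{2}
$$

As a function on $\mathbb R^{d\times d}$, $h$ is convex and 1-Lipschitz. For $\delta>0$ its Hessian is at least $\delta^2/h^3$. The curve $Z(t)=e^{tu}Ze^{-tv}$, with $u,v\in\mathfrak g$, has velocity $uZ(t)-Z(t)v$ and acceleration of norm at most $(|u|+|v|)^2$. It follows that
$$
h(Z(1))\ge h(Z)+\langle g(Z),u-v\rangle-(|u|+|v|)^2. \tag{3}
$$
For $\delta>0$, the vector $(F_i)$ is the gradient of $u\mapsto f_\delta(e^uX)$ at zero, and
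$$
\frac{d^2}{dt^2}h(Z(t))\ge \mathbf 1\{|Z(t)-I|\le\delta\}\,\frac{|u-v|^2}{6\delta}-2(|u|+|v|)^2. \tag{4}
$$

Finally, let $\mu_X$ be the empirical measure of the $X_i$. Put $\mathcal I(\mu)=\iint|x-y|\,d\mu\,d\mu$ and $\bar h=\mathcal I(\mathrm{Haar})$. Hoeffding's inequality on a net of $e^{O(n\log n)}$ points gives, whp and uniformly in $X$,
$$
f(X)=\tfrac12qn^2\big[(1-p)\bar h+p\,\mathcal I(\mu_X)\big]+o(n^2). \tag{5}
$$

## 3. Main Results

The first theorem concerns the unsmoothed problem.

**Theorem 1 (sharp spurious minimizers).** *Fix $d\ge2$, $p\in(0,1)$, $q\in(0,1]$ and $K,\varepsilon>0$. Whp the following hold.*

1. *The function $f$ has at least $K^n$ sharp spurious local minimizers.*
2. *A Haar-distributed $X^0\in G^n$, independent of the data, is within distance $\varepsilon\sqrt n$ of such a minimizer.*
3. *Every number in $[\min f,\max f]$ is within $\varepsilon n^2$ of the value of $f$ at such a minimizer.*

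**Remark 1.** Theorem 1 includes the fixed values of $p<1$ for which [7] gives global sharpness at $X^*$. Hence global sharpness coexists with spurious minimizers at essentially every objective value, even near the maximum. Observing that a computed point is a sharp local minimizer says nothing about its accuracy.

The next two theorems locate the transition caused by smoothing.

**Theorem 2 (below the critical scale).** *Let $d=3$, and fix $p\in(0,1)$, $q\in(0,1]$ and $\varepsilon\in(0,1)$. If $0\le\delta\le n^{-1-\varepsilon}$, then whp $f_\delta$ has at least $(2-\varepsilon)^n$ spurious local minimizers.*

**Theorem 3 (above the critical scale).** *Fix $d\ge2$, $p\in(0,1)$ and $q\in(0,1]$. There is a constant $C_0$ with the following property. If $C_0\log n/n\le\delta\le1/C_0$, then whp $f_\delta$ has exactly one second-order critical point $\widehat X$ up to a global rotation. After a global rotation, $\max_i|\widehat X_i-X_i^*|\le\delta/2$.*

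Thus, on $\mathrm{SO}(3)$ with $\delta=n^{-b}$, there is one local minimizer for $0<b<1$ and there are exponentially many for $b>1$.

**Corollary 1 (shallow barriers and exact recovery).** *For fixed $d,p,q$ as in Theorem 3, whp the following hold.*

1. *Every $X$ is joined to $X^*$ by a continuous path on which $f\le f(X)+Cn\log n$.*
2. *If $d\ge3$ and $\delta=C_0\log n/n$, the inliers are exactly the edges with $|\widehat X_i^T\widehat X_j-Y_{ij}|\le\delta$. They form a connected graph, so any second-order critical point yields $X^*$ exactly, up to a global rotation.*

**Remark 2.** The spurious minimizers are built as follows. We divide the vertices into clusters placed at an unstable equilibrium of $\mathbb Ef$. Inliers make each cluster rigid. Short paths of outliers, fitted exactly or almost exactly, fasten the clusters to each other. Such a path can bear only a bounded force, while the random force on a vertex is of order $\sqrt n$. The main step is to choose the clusters so that these forces cancel, at up to nearly $n$ vertices simultaneously.

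**Remark 3.** For $d\ne3$ we prove that spurious minimizers persist for $\delta\le n^{-5}$, but we do not determine the critical exponent. We do not treat vanishing $p$ or $q$. The results do not assert that a randomly initialized subgradient method gets trapped.

## 4. A Balancing Lemma

The following lemma provides the cancellation. Its proof combines a fractional colouring, as in Bansal and Meka [2], with the second moment method for random discrepancy [1, 13].

**Lemma 1.** *Fix $\beta>0$. Let $T$ be a disjoint union of a bounded number of blocks of size $\lfloor\beta n\rfloor$. Consider at most $n/\log^3n$ rows. Row $r$ has a block $T_r$, an index set $S_r$ with $1\le|S_r|\le n$, and random vectors $v_{rit}$ of fixed dimension, for $i\in S_r$ and $t\in T_r$. Assume:*

- *All $v_{rit}$ are independent, uniformly bounded, and satisfy*
$$\mathbb E\sin^2\langle\xi,v_{rit}\rangle\ge c\min(1,|\xi|^2)\quad\text{for all }\xi. \tag{6}$$
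- *$v_{rit}=\epsilon_{rit}a_{rit}$, where the $a_{rit}$ are measurable for a $\sigma$-field $\mathcal F$, and the $\epsilon_{rit}$ are independent uniform signs, independent of $\mathcal F$.*
- *The target $y=(y_r)$ is $\mathcal F$-measurable, and $|y|\le n/\log^3n$ whp.*
- *The perturbations $e_r(\sigma)$, $\sigma\in\{\pm1\}^T$, are jointly independent of $(\mathcal F,\epsilon)$. They vanish outside a fixed bounded set of exceptional rows, and $\mathbb E|e_r(\sigma)|^2\le Cn$.*

*Put $V_r(\sigma)=|S_r|^{-1/2}\sum_{i,t}\sigma_tv_{rit}$. Then whp some $\sigma$ satisfies*
$$|V_r(\sigma)-y_r-e_r(\sigma)|\le n^{-10}\quad\text{for all }r.$$

**Proof.** *Step 1: centring the target.* Let $T'$ contain $L=\lfloor n/\log^2n\rfloor$ elements of each block, and let $T''=T\setminus T'$. Write $\omega=\sigma|_{T'}$ and
$$V(\sigma)=W\omega+\sqrt n\,U(\sigma),$$
where $U$ involves only $T''$.

Fix a unit vector $\zeta$, and let $\zeta_B$ be its part on the rows with block $B$. For $t\in B$, the variable $\langle\zeta,W_t\rangle$ is symmetric and sub-Gaussian with parameter $O(|\zeta_B|)$. By (6) its variance is at least $c|\zeta_B|^2$. The columns $W_t$ are independent, so with probability $1-e^{-cL}$,
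$$|W^T\zeta|^2\le CL,\qquad \|W^T\zeta\|_1\ge cL.$$
A net of constant mesh has $e^{o(L)}$ points, so whp both bounds hold for all unit $\zeta$.

By duality, $W[-1,1]^{T'}$ contains the ball of radius $cL$. Choose $x\in[-1,1]^{T'}$, depending only on $W$ and $y$, with $Wx=y$. Let $\pi$ be the product law on $\sigma$ with mean $x$ on $T'$ and mean zero on $T''$. Set
$$z(\sigma)=n^{-1/2}\big(W(x-\omega)+e(\sigma)\big).$$
With $\eta=n^{-12}$, it suffices to find $\sigma$ such that $|U_r(\sigma)-z_r(\sigma)|\le n\eta$ for all $r$.

Fix a large $K$, and call $\sigma$ *good* if $\max_r|z_r(\sigma)|\le K$. Hoeffding's inequality for the first term of $z$ and Chebyshev's for the second give
$$\mathbb E\,\pi(\text{good})\ge1-C/K^2-o(1). \tag{7}$$
Later constants may depend on $K$. Let $\mathbb E'$ denote expectation over the signs $\epsilon_{rit}$ with $t\in T''$, everything else being fixed.

*Step 2: a local limit estimate.* Put $N_r=n|S_r|$. Call $J\subset T''$ *regular* if, for all $r$ and $|\xi|\le n^{15}$,
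$$\sum_{i\in S_r,\ t\in J\cap T_r}\sin^2\langle\xi,a_{rit}\rangle\ge cN_r\min(1,|\xi|^2).$$
A fixed $J$ containing at least a quarter of each block is regular with probability $1-e^{-cn}$. To see this, divide by $\min(1,|\xi|^2)$ and apply (6) and Hoeffding's inequality on a polynomial-size net in $(|\xi|,\xi/|\xi|)$. By Markov's inequality, whp $T''$ is regular, and all but an $e^{-cn}$ fraction of its subsets are regular together with their complements. Assume this from now on.

Let $\sigma,\sigma'$ agree in $T''$ exactly on such a subset. Then $(U_r(\sigma),U_r(\sigma'))=(A+B,A-B)$ with $A,B$ independent. Their covariances have eigenvalues in $[c,C]$. The sum and difference of these covariances are
$$\Sigma_r=\frac1{N_r}\sum_{i,\,t\in T''\cap T_r}a_{rit}a_{rit}^T,\qquad \Delta_r=\frac1{N_r}\sum_{i,\,t\in T''\cap T_r}\sigma_t\sigma_t'\,a_{rit}a_{rit}^T.$$

The characteristic functions of $A$ and $B$ are products of cosines. For $|\xi|\le n^{1/8}$, they equal their Gaussian counterparts times $1+O(|\xi|^4/n)$. For $|\xi|\le n^{15}$, regularity bounds them by $e^{-c\min(n,|\xi|^2)}$.

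Let $\varphi$ be the density of $N(0,\eta^2I)$, whose Fourier transform is negligible beyond $n^{14}$. By Fourier inversion,
$$\mathbb E'\big[\varphi(U_r(\sigma)-z)\,\varphi(U_r(\sigma')-z')\big]$$
differs by $O(1/n)$ from the centred Gaussian density at $(z,z')$ with covariance $\left(\begin{smallmatrix}\Sigma_r&\Delta_r\\ \Delta_r&\Sigma_r\end{smallmatrix}\right)$. The analogous statement holds for one factor.

For good $\sigma$, define
$$\Lambda_r(\sigma)=\frac{\varphi(U_r(\sigma)-z_r(\sigma))}{\mathbb E'\varphi(U_r(\sigma)-z_r(\sigma))}.$$
The denominator is at least $c$, so $\Lambda_r\le n^C$. Expanding the logarithm of the Gaussian density in $\Delta_r$ gives, for good $\sigma,\sigma'$ as above,
$$
\mathbb E'\Lambda_r(\sigma)\Lambda_r(\sigma')\le\exp\!\big(z_r(\sigma)^T\Sigma_r^{-1}\Delta_r\Sigma_r^{-1}z_r(\sigma')+C|\Delta_r|^2+C/n\big). \tag{8}
$$

*Step 3: the second moment.* Let $\Xi=\int_{\text{good}}\prod_r\Lambda_r\,d\pi$. The rows are independent under $\mathbb E'$, so $\mathbb E'\Xi=\pi(\text{good})$. The pairs excluded in Step 2 contribute at most $e^{-cn}n^{Cn/\log^3n}=o(1)$ to $\mathbb E'\Xi^2$.

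For the other pairs, multiply (8) over $r$. On exceptional rows, bound the bilinear term by $C|\Delta_r|$. Then drop the condition that $\sigma$ is good and average over $\omega$. Hoeffding's lemma gives
$$\mathbb E_\omega\exp\langle\zeta,n^{-1/2}W(x-\omega)\rangle\le e^{|\zeta|^2}\quad\text{for all }\zeta.$$
Writing $\theta_t=\sigma_t\sigma'_t$ for $t\in T''$, we obtain
$$
\mathbb E'\Xi^2\le o(1)+(1+o(1))\,\mathbb E_\theta\exp\Big(C\sum_r|\Delta_r|^2+C\sum_{r\text{ exceptional}}|\Delta_r|\Big).
$$
The signs $\theta_t$ are uniform, so each entry of $\Delta_r$ is sub-Gaussian with variance parameter $O(1/n)$. There are $o(n)$ rows. Hölder's inequality therefore shows that the last expectation is $1+o(1)$.

By Cauchy–Schwarz and (7), $\Xi>1/n$ with probability at least $1-C/K^2-o(1)$, where this $C$ does not depend on $K$. If the required $\sigma$ did not exist, we would have $\Xi\le n^{Cn}e^{-n^2/2}<1/n$. Since $K$ is arbitrary, the lemma follows. ∎

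We will check (6) with the next lemma.

**Lemma 2.** *Let $R\ne R'$, let $O$ be Haar distributed, and put $\phi(x)=(g(xR^T),-g(xR'^T))$. Then*
$$\mathbb E\sin^2(\langle\xi,\phi(O)\rangle+b)\ge c\min(1,|\xi|^2)\qquad(\xi\in\mathfrak g^2,\ b\in\mathbb R),$$
*uniformly for small $\delta$ and small perturbations of $R,R'$.*

**Proof.** Take $\delta=0$ and a unit vector $\zeta=(\zeta_1,\zeta_2)$. We claim that $\langle\zeta,\phi\rangle$ has a nonzero derivative somewhere on $G\setminus\{R,R'\}$.

For $d\ge3$ this set is connected. If $\zeta_1\ne0$, the limits along $e^{\pm t\zeta_1}R$ as $t\downarrow0$ differ by $2|\zeta_1|$. The case $\zeta_2\ne0$ is the same. For $d=2$, on an arc between $R$ and $R'$ the function is a nontrivial combination of $\cos\frac{\theta-\theta_R}2$ and $\cos\frac{\theta-\theta_{R'}}2$. It is therefore a nonzero sinusoid.

By compactness, there are finitely many coordinate boxes such that, for each $\zeta$, some partial derivative has absolute value in $[c,C]$ throughout one box. This persists under the stated perturbations. Integrating along that coordinate proves the bound. ∎

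## 5. Construction of Spurious Minimizers

Fix $m\ge2$ and positive weights $\alpha_1,\dots,\alpha_m$ with sum one. Let $R_1,\dots,R_m$ maximize $\sum_{a,b}\alpha_a\alpha_b|R_a-R_b|$. These points are distinct. Otherwise, moving one of two coincident points in one of the directions $\pm u$ would increase the sum. Hence, for $\delta=0$,
$$\sum_b\alpha_b\,g(R_aR_b^T)=0\quad\text{for all }a. \tag{9}$$
A labelling $\lambda:[n]\to[m]$ is *balanced* if each class size is within 1 of $\alpha_an$.

**Proposition 1.** *Assume one of the following.*

- *(A) $0\le\delta\le n^{-5}$.*
- *(B) $d=3$, $m=2$, $\alpha_1=\alpha_2$, $R_1=I$, $R_2=\operatorname{diag}(-1,-1,1)$, and $n^{-5}\le\delta\le n^{-1-5\gamma}$ for a fixed $\gamma\in(0,1/10]$.*

*Fix a sufficiently small $\beta>0$. For each balanced $\lambda$, with probability $1-o(1)$ uniformly in $\lambda$, the function $f_\delta$ has a local minimizer with $|X_i-R_{\lambda(i)}|\le1/n$ for all but $2m\beta n$ indices. If $\delta=0$, it is sharp.*

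In case (A) we put $\gamma=1/10$ and work with $\delta=0$ until the end of Section 5.3. In case (B), equation (9) holds for every $\delta$, because each term vanishes.

### 5.1 Chains of outliers

Using only $\lambda$, choose a *pool* of $\lfloor\beta n\rfloor$ vertices. For each $a\ge2$, choose a set $T_a$ of $\lfloor\beta n\rfloor$ *swap pairs* $(j,j')$ with labels $(1,a)$. All these vertices are distinct. The remaining vertices form the *core*. At most $2m\beta n$ vertices lie outside the core.

We define a coset $\mathcal C=PH$ on which the mean force vanishes.

- In case (A), let $H=\{I\}$ and let $P$ maximize $x\mapsto\sum_a\alpha_a|x-R_a|$. By (9), each $R_a$ is a strict local minimum of this function. Thus $P\ne R_a$ and $\sum_a\alpha_ag(PR_a^T)=0$.
- In case (B), let $H$ be the rotations about the third axis and $P=\operatorname{diag}(1,-1,-1)$. For $x\in\mathcal C$, each $xR_a^T$ is a half-turn, so $g(xR_a^T)=0$.

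Let $D_0$ be the codimension of $\mathcal C$, so $D_0=D$ in (A) and $D_0=2$ in (B). Set
$$\tau=n^{\gamma-1},\qquad w=\tau^{1/D_0},\qquad\kappa=n^{-10},\qquad N=\begin{cases}1&\text{in (A)},\\ \lfloor n^{1-2\gamma}\rfloor&\text{in (B)}.\end{cases}$$
The $w$-neighbourhood of $\mathcal C$ has Haar measure $\Theta(\tau)$.

Fix an integer $\ell$ with $\gamma(\ell-1)\ge10D$. For each $a\ge2$, take $\ell+1$ layers of $\Theta(n)$ pool vertices, all layers being disjoint. A path $i_0,\dots,i_\ell$ through the layers for $a$ is a *chain* if its edges are outliers and the products $x_k=R_1Y_{i_0i_1}\cdots Y_{i_{k-1}i_k}$ satisfy
$$\operatorname{dist}(x_k,\mathcal C)\le w\quad(0<k<\ell),\qquad |x_\ell-R_a|\le\kappa.$$

The first, intermediate and last edges of a chain have values within $2w$ of $R_1^T\mathcal C$, $H$ and $\mathcal C^TR_a$, respectively. Call any outlier between consecutive layers *special* if it satisfies the corresponding condition. A pair is special with probability $O(\tau)$. Hence whp every vertex meets $O(n^\gamma)$ special edges.

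The expected number of chains for a given $a$ is
$$\nu\asymp n^{\ell+1}\tau^{\ell-1}\kappa^D\ge n^2.$$
Given one chain, there are $O(n^{\ell-s})$ paths that meet it and share exactly $s<\ell$ of its edges. Each is a chain with conditional probability $O(\tau^{\ell-s-1}\kappa^D)$. Indeed, all its new edges must be special, and given the others, one of them is confined to a ball of radius $\kappa$. So the expected number of intersecting pairs of distinct chains is $O(\nu^2/n)$. By Chebyshev's inequality there are whp $(1+o(1))\nu$ chains.

Say that two chains *conflict* if they intersect. In case (B), they also conflict if they have interior products $x,x'$ with $\operatorname{dist}(x,x'H)\le1/n$. We also discard, in case (B), any chain with two such products of its own. Conditioned on disjoint paths being chains, their interior products are independent and uniform in the $w$-neighbourhood of $\mathcal C$. These additional events therefore have probability $O(n^{-2}/\tau)=O(1/n)$.

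Whp at least $\nu/2$ chains remain, with at most $\nu^2\log n/n$ conflicts. Turán's theorem gives $cn/\log n$ chains without conflicts. Each is joined by special edges to $O(n^\gamma)$ others. We can thus select $N$ of them with no special edge between different chains. Do this for each $a$, by a fixed rule using only the sets of special edges, retained chains and conflicts.

Call the interior vertices of the selected chains *links*, and write $x_s$ for the product at link $s$. In case (B), whp every link satisfies
$$
\Big|\sum_{s'\ne s}g(x_sx_{s'}^T)\Big|\le\sqrt n,\qquad \sum_{s'\ne s}|x_s-x_{s'}|^{-1}\le Cn\log n. \tag{10}
$$

To prove (10), take independent uniform $Q_i\in H$ on the interior layers, and $Q_i=I$ on the end layers. Replace each outlier between consecutive layers by $Q_i^TY_{ij}Q_j$. This preserves the law of the data and the selection, and it replaces $x_s$ by $x_sQ_s$. Given the original data and $Q_s$, the summands in (10) are now independent.

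In the first sum, the argument of $g$ is within $2w$ of a uniform element of the circle $PHP^T$, on which $g$ has mean zero. By (2), each term has mean $O(w\log n)$. There are $O(N)$ terms, so Hoeffding's inequality gives the first bound. Each term of the second sum is at most $n$ and has mean $O(\log n)$. Chernoff's inequality gives the second bound.

### 5.2 Balancing the forces

Condition on the special edges and their values. The other measurements remain independent. The laws of those inside the pool change by $O(\tau)$ in total variation, and the other laws do not change.

Give the first and last vertices of each selected chain the labels $1$ and $a$. For $\sigma\in\{\pm1\}^T$, where $T=\bigcup_aT_a$, exchange the labels in each pair $t$ with $\sigma_t=-1$. The *cluster* $C_a$ consists of the non-link vertices now labelled $a$. Its size does not depend on $\sigma$.

Define $X^\sigma$ by putting link $s$ at $x_s$ and all of $C_a$ at $\widetilde R_a$. Here $\widetilde R_a=R_a$, except that in case (A), for $a\ge2$, it is the final product of the selected chain. Let
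$$\Phi_a(\sigma)=\sum_{i\in C_a}F_i(X^\sigma).$$
Only edges leaving $C_a$ contribute to $\Phi_a$. We claim that whp some $\sigma$ satisfies
$$|F_s(X^\sigma)|\le n^{-8}\ \text{ for all links }s,\qquad|\Phi_a(\sigma)|\le n^{-8}\ \text{ for all }a. \tag{11}$$

Let $S_0$ be the set of core vertices with label 1. A *source* is a link or a vertex of $S_0$. For a source $i$ and $t=(j,j')\in T_a$, put
$$v_{it}=\tfrac12\big(\phi(X^\sigma_iY_{ij})-\phi(X^\sigma_iY_{ij'})\big).$$
Here $\phi$ is as in Lemma 2 for $(\widetilde R_1,\widetilde R_a)$, and a missing edge contributes zero. These vectors do not depend on $\sigma$ and are independent. They satisfy (6) because $q(1-p)>0$.

Let $\mathcal F$ reveal all measurements with no endpoint in a swap pair. For each source $i$ and swap pair $(j,j')$, let it also reveal the two measurements at $ij$ and $ij'$, without their order. Given $\mathcal F$, the $v_{it}$ are determined up to independent uniform signs.

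Take one row $(S,a)$, with block $T_a$, for each $a\ge2$ and each $S$ that is a single link or $S_0$. Write $V_{S,a}=(V^1_{S,a},V^2_{S,a})$. Then
$$
F_s(X^\sigma)=b_s+\sum_{a\ge2}\big(V^1_{s,a}+V^2_{s,a}\big),
$$
$$
\Phi_a(\sigma)=B_a+\tilde e_a(\sigma)-\sum_sV^2_{s,a}-|S_0|^{1/2}V^2_{S_0,a}\qquad(a\ge2).
$$
The term $\tilde e_a(\sigma)$ is the centred contribution of the edges between swap vertices and non-sources. It is independent of $\mathcal F$ and the signs, and its second moment is at most $n^2$. The mean removed from it does not depend on $\sigma$, by exchangeability within swap pairs. Thus $b_s$ and $B_a$ are $\mathcal F$-measurable and do not depend on $\sigma$.

The vector $b_s$ is a sum of at most $n$ independent bounded terms. Its mean is
$$pq\sum_{j\ne s}g\big(x_s(X_j^\sigma)^T\big)+O(n^\gamma).$$
The clusters contribute $O(nw)$ by the choice of $\mathcal C$. The links contribute $O(\sqrt n)$, by (10) in case (B) and trivially in case (A). So whp $|b_s|=O(nw+\sqrt n\log n)$ for all $s$. In both cases this gives $\sum_s|b_s|^2\le n^{2-c}$.

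Similarly, $B_a$ has variance $O(n^2)$. By (9) and the choice of $\mathcal C$, its mean is
$$pq\,|C_a|\sum_{j\notin C_a}g\big(\widetilde R_a(X^\sigma_j)^T\big)+O(n^{1+\gamma})=O(nNw+n^{1+\gamma})=O(n^{3/2-\gamma}).$$

We can therefore apply Lemma 1 with
$$y_{s,2}=(-b_s,0),\qquad y_{S_0,a}=(0,|S_0|^{-1/2}B_a),\qquad e_{S_0,a}=(0,|S_0|^{-1/2}\tilde e_a),$$
and all other targets and perturbations zero. This proves (11). The bound on $\Phi_1$ follows because the forces sum to zero.

Two more properties hold whp, for all $\sigma$ simultaneously:
$$|F_i(X^\sigma)|\le C\beta n\quad\text{for every cluster vertex }i, \tag{12}$$
$$\text{any two vertices have at least $cn$ common inlier neighbours in each }C_a. \tag{13}$$
For (12), edges to non-core vertices contribute at most $2m\beta n$. For each possible label of $i$, edges to the core contribute a sum with mean $O(\beta n)$, by (9), and deviation $O(\sqrt n\log n)$. Property (13) is a Chernoff bound within the core. In (12), (13) and the next two subsections, $c$ and $C$ do not depend on $\beta$.

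Fix $X=X^\sigma$ satisfying (11). Let $\mathcal Z$ consist of the inlier edges within clusters and the edges of the selected chains. It is a connected graph on $[n]$.

### 5.3 Local minimality in case (A)

Here $Z_{ij}=I$ on $\mathcal Z$. After a global rotation, any point near $X$ has the form $e^uX$ with $u_1=0$. Put
$$A(u)=\sum_{ij\in\mathcal Z}|u_i-u_j|\ge|u|_\infty.$$
Expanding the edges in $\mathcal Z$ directly and applying (3) to the others gives
$$f(e^uX)-f(X)\ge A(u)+\sum_i\langle F_i(X),u_i\rangle-Cn^2|u|_\infty^2.$$

Let $\bar u_a$ be the mean of $u$ on $C_a$. Averaging the triangle inequality over the common neighbours in (13) gives $\sum_{i\in C_a}|u_i-\bar u_a|\le CA(u)/n$. By (11) and (12), the force term has absolute value at most $C\beta A(u)+n^{-7}|u|_\infty$. So, for small $\beta$,
$$f(e^uX)-f(X)\ge\tfrac12|u|_\infty\quad\text{whenever }|u|_\infty\le cn^{-2}.$$

Thus $X$ is a sharp local minimizer of $f$. If $\delta\le n^{-5}$, then $0\le f_\delta-f\le n^{-3}$. The minimum of $f_\delta$ over this box is then attained in its interior. This proves case (A).

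### 5.4 Local minimality in case (B)

*Edges outside $\mathcal Z$.* Whp, for all $\sigma$ and $i$,
$$\sum_{j:\ ij\in\mathcal E\setminus\mathcal Z}|Z_{ij}-I|^{-1}\le n^{1+2\gamma}. \tag{14}$$
There are three kinds of edge to check.

- Inliers between two links are covered by (10). The other inliers outside $\mathcal Z$ have residual at least $c$.
- An outlier between cluster vertices has one of the four residuals $|R_aY_{ij}R_b^T-I|$. Each is at most $t$ with probability $O(t^3)$. The same holds, under our conditioning, for the possible residuals of a non-special outlier at a link. Whp all these residuals exceed $n^{-3/4}$. Their inverses have bounded mean, so by Chernoff's inequality they contribute $O(n)$ at every vertex.
- Any remaining edge is special and joins a link $s$ to a cluster vertex $j$. If $j$ is in an interior layer, then $x_sY_{sj}$ is within $3w$ of $\mathcal C$, so the residual is at least $c$. Otherwise the residual is within $\kappa$ of $|R_aY_{is}-R_bY_{js}|$ for two distinct outliers at $s$. By a union bound over triples, whp all such quantities exceed $1/(n\log n)$. These edges contribute $O(n^{1+\gamma}\log n)$.

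*The Laplacian of $\mathcal Z$.* Denote it by $\mathcal L$. For a function $\Theta$ on $[n]$, define
$$\|\Theta\|_\star=\frac1n\max_{i\in C_1\cup C_2}|\Theta_i|+\max_{s\text{ link}}|\Theta_s|+\frac1N\Big|\sum_{i\in C_2}\Theta_i\Big|.$$
We claim that
$$\operatorname{osc}(u):=\max_{i,j}|u_i-u_j|\le C\|\mathcal Lu\|_\star. \tag{15}$$

It suffices to treat real-valued $u$. Put $\chi=\|\mathcal Lu\|_\star+\operatorname{osc}(u)/n$. Subtract the values of $\mathcal Lu$ at a maximum and a minimum of $u$ on $C_a$. Each cluster vertex has at most one chain edge, so (13) shows that $u$ oscillates by $O(\chi)$ on $C_a$.

The second differences of $u$ along a chain are $O(\chi)$. Hence the last increment of each chain is $(\bar u_2-\bar u_1)/\ell+O(\chi)$. These $N$ increments sum to $\sum_{i\in C_2}(\mathcal Lu)_i=O(N\chi)$. It follows that $\bar u_2-\bar u_1=O(\chi)$, and so $\operatorname{osc}(u)=O(\chi)$. This proves (15). Applying (15) to an eigenvector shows that $\mathcal L$ has spectral gap at least $cN/n$.

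*A critical point.* For $|u|_\infty\le\sqrt\beta\,\delta$, write
$$F(e^uX)=\delta^{-1}\mathcal Lu+\Theta(u),$$
so that $\sum_i\Theta_i(u)=0$. On $\mathcal Z$ we have $|Z_{ij}-I|\le\kappa\le n^{-5}\delta$. Therefore, for large $n$,
$$g(e^{u_i}Z_{ij}e^{-u_j})-g(Z_{ij})=(u_i-u_j)/\delta+O(\beta^{3/2}).$$
By (2) and (14), the other edges change each force by $O(\delta n^{1+2\gamma})=O(n^{-3\gamma})$. Errors on edges inside $C_2$ cancel in the sum over $C_2$, and $n^{1-3\gamma}=o(N)$. With (11) and (12), this gives $\|\Theta(u)\|_\star\le C\beta$.

By (15), for small $\beta$ the continuous map $u\mapsto-\delta\mathcal L^+\Theta(u)$ sends the set $\{\sum_iu_i=0,\ |u|_\infty\le\sqrt\beta\,\delta\}$ into itself. By Brouwer's theorem it has a fixed point $u$. Then $F(e^uX)=0$.

*The Hessian.* At $e^uX$, all edges of $\mathcal Z$ have residual at most $\delta$. By (4), the Hessian in a nonzero direction $v$ with $\sum_iv_i=0$ is at least
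$$\Big(\frac{cN}{n\delta}-Cn\Big)|v|^2\ge(cn^{1+3\gamma}-Cn)|v|^2>0.$$
The constant directions are the global rotations, so $e^uX$ is a local minimizer. This completes the proof of Proposition 1. ∎

### 5.5 Proofs of Theorems 1 and 2

The minimizers in Proposition 1 have $\mathcal I(\mu_X)\ge c$, so they are spurious by (5).

*Counting.* Take equal weights. There are at least $m^n/(n+1)^m$ balanced labellings. By Markov's inequality, whp the conclusion of Proposition 1 holds for at least half of them.

Suppose $\lambda$ and $\lambda'$ give the same minimizer up to a global rotation. Then, outside $4m\beta n$ indices, $\lambda'(i)$ is a function of $\lambda(i)$. So each minimizer arises from at most $m^m\sum_{k\le4m\beta n}\binom nkm^k$ labellings. For small $\beta$, this leaves at least $(m-\varepsilon)^n$ minimizers.

Taking $m$ large proves Theorem 1(1). Taking $m=2$ and $\gamma=\min(\varepsilon/5,1/10)$, and using (A) or (B) according to $\delta$, proves Theorem 2.

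*Density.* We have $\int|x-y|\,dy=\bar h$ for every $x\in G$. Hence $\bar h-\mathcal I(\mu)$ equals the energy distance $2\mathbb E|x-y|-\mathbb E|x-x'|-\mathbb E|y-y'|$, where $x,x'\sim\mu$ and $y,y'\sim\mathrm{Haar}$ are independent. The energy distance between compactly supported laws on a Euclidean space is nonnegative, and is zero only if the laws coincide [12].

Comparison with independent Haar points shows that the equal-weight maximizers have $\mathcal I\ge(1-1/m)\bar h$. Their empirical measures thus converge weakly to Haar measure as $m\to\infty$. For large fixed $m$, there is whp a balanced $\lambda$, depending only on $X^0$, with
$$\sum_i|X_i^0-R_{\lambda(i)}|^2\le\varepsilon^2n/4.$$
Proposition 1 with small $\beta$ proves Theorem 1(2).

*Values.* The maximum of $\sum_{a,b}\alpha_a\alpha_b|R_a-R_b|$ is continuous in $\alpha$. It is zero at a vertex of the simplex and at least $(1-1/m)\bar h$ at the centre. So, for large $m$, finitely many positive weight vectors give values as dense as we wish in $[0,\bar h]$. Since $0\le\mathcal I\le\bar h$, Proposition 1 and (5) prove Theorem 1(3). ∎

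## 6. The Landscape above the Critical Scale

### 6.1 Proof of Theorem 3

We choose a small constant $\eta$, then a smaller constant $\varepsilon$, then a large $C_0$.

*A random direction.* Following the randomized second-order argument of McRae and Boumal [10], let $A$ be a standard Gaussian $d\times d$ matrix and $v(x)=(Ax^T-xA^T)/\sqrt2$. Put
$$\Psi(x,y,Y)=\mathbb E_A\frac{d^2}{dt^2}\Big|_{t=0}h\big(e^{tv(x)}xYy^Te^{-tv(y)}\big).$$
Its mean over Haar-distributed $Y$ is zero, by invariance.

Let $s_{xy}=|x-y|^2/2=d-\operatorname{tr}(xy^T)$. Direct calculation gives
$$\mathbb E\,v(x)^2=-(d-1)I,\qquad 2\,\mathbb E\operatorname{tr}\big(v(x)xy^Tv(y)\big)=2d-d^2-\big(\operatorname{tr}xy^T\big)^2.$$
Along this random curve, $s=s_{xy}$ therefore satisfies $\mathbb Es''=s(2-s)$. Since $\sqrt{\delta^2+2s}$ is concave in $s$,
$$\Psi(x,y,I)\le\psi(s_{xy})(2-s_{xy}),\qquad\psi(s):=s/\sqrt{\delta^2+2s}. \tag{16}$$

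*Concentration.* We have $|\Psi(x,y,I)|\le C$ and $|\Psi(x,y,Y)|\le C/h(xYy^T)$. A Haar residual is at most $t$ with probability $O(t)$. Thus $\Psi_{ij}=\mathbf 1\{ij\in\mathcal E\}\Psi(X_i,X_j,Y_{ij})$ has size and variance at most $C/\delta$. The same holds for $\mathbf 1\{ij\text{ outlier}\}\,\delta/h(Z_{ij})^2$, whose mean is at most $C$.

For a nonempty $S\subset[n]$, consider the configurations with $X_j=I$ for $j\notin S$. Whp, for all such $S$ and $X$,
$$
\Big|\sum_{ij\text{ meeting }S}(\Psi_{ij}-\mathbb E\Psi_{ij})\Big|\le\varepsilon|S|n,\qquad\sum_{\text{outliers meeting }S}\frac{\delta}{h(Z_{ij})^2}\le C|S|n. \tag{17}
$$
Indeed, for fixed $S$ and $X$, Bernstein's inequality gives failure probability $O(e^{-c\varepsilon^2|S|n\delta})$. All Lipschitz constants are polynomial in $n$. A union bound over $n^{C|S|}$ sets and net points for each size $|S|$ suffices when $C_0$ is large.

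Write $\mu=\mu_X$ and $\Gamma(x)=\int g(xy^T)\,d\mu(y)$. Hoeffding's inequality and nets also give, whp for all $X$, $i$ and $x$,
$$
\sum_i|F_i(X)-pqn\,\Gamma(X_i)|\le\varepsilon n^2,\qquad\Big|\sum_{j:\,ij\in\mathcal E}g(xY_{ij})-pqn\,g(x)\Big|\le\varepsilon n. \tag{18}
$$
For the first bound, pair the errors with unit vectors and include these vectors in the net.

Now let $X$ be any second-order critical point. All integrals below are with respect to $\mu$.

*Step 1: $\mu$ is close to a point mass.* Positivity of the Hessian, (16), and (17) with $S=[n]$ give
$$\iint\psi(s_{xy})(2-s_{xy})\ge-C\varepsilon. \tag{19}$$

Put $M_{xy}=(x-y)(x-y)^T$. Its trace is $2s_{xy}$. Its nonzero eigenvalues come in equal pairs, because $xy^T$ is a rotation. Its operator norm is therefore at most $s_{xy}$. For $z\in G$ and $u_x=zx^T-xz^T$, expanding gives
$$\langle g(xy^T),u_x-u_y\rangle=-\langle z,M_{xy}(x+y)\rangle/h(xy^T).$$
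Since $F(X)=0$, (18) gives $\int|\Gamma|\le C\varepsilon$. So the left side integrates to $O(\varepsilon)$. On the other hand,
$$\langle z,M_{xy}x\rangle=\langle I-\tfrac12M_{xz},M_{xy}\rangle\ge s_{xy}(2-s_{xz}).$$
Using symmetry in $x,y$ and integrating over $z$, we get $\iiint\psi(s_{xy})(2-s_{xz})\le C\varepsilon$. Subtracting (19) and symmetrizing in $y,z$ gives
$$\iiint\big(\psi(s_{xy})-\psi(s_{xz})\big)(s_{xy}-s_{xz})\le C\varepsilon. \tag{20}$$

As $\delta\to0$, $\psi$ tends uniformly to the strictly increasing function $\sqrt{s/2}$. Any weak limit of measures satisfying (20) with $\delta,\varepsilon\to0$ therefore has $s_{xy}=s_{xz}$ throughout its support. Taking $z=x$ shows that it is a point mass. By compactness, $\mathcal I(\mu)$ is as small as we wish once $\varepsilon$ and $1/C_0$ are small.

*Step 2: most vertices lie within $\eta\delta$ of one point.* Put $k(x,y)=(x-y)/h(xy^T)$. Then
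$$k(x,y)x^T=g(xy^T)+M_{xy}/(2h(xy^T)).$$
Since $|k|\le1$, it follows that
$$\int\Big|\int k(x,y)\,d\mu(y)\Big|^2d\mu(x)\le C\varepsilon+\mathcal I(\mu).$$

Consider a Euclidean triangle with sides $a\le b\le c$ and opposite angles $\theta_a,\theta_b,\theta_c$. Put $k_r=r/\sqrt{\delta^2+r^2}$. The three inner products of the vectors $k$ at its corners sum to
$$k_bk_c\cos\theta_a+k_ak_c\cos\theta_b+k_ak_b\cos\theta_c\ \ge\ k_bk_c\cos\theta_a\ \ge\ k_c^2/4.$$
Here we used $\cos\theta_c\ge-\cos\theta_b$, $\theta_b\le\pi/2$, $\theta_a\le\pi/3$ and $k_c/2\le k_b\le k_c$. Degenerate triangles follow by continuity.

Averaging over triples gives $\iint|k|^2\le12(C\varepsilon+\mathcal I(\mu))$. By Step 1 and Markov's inequality, after a global rotation all but $\eta n$ of the $X_i$ lie within $\eta\delta$ of $I$.

*Step 3: no vertex is far away.* By (2), replacing every $X_j$, $j\ne i$, by $I$ changes $F_i$ by at most $4\eta n$. So (18) gives $|g(X_i)|\le C\eta$ for every $i$.

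If $|X_i-I|\le1$, this forces $|X_i-I|\le C\eta\delta$. Otherwise $X_i$ has a rotation angle close to $\pi$, and $s_{X_iI}\ge3$. Let $S$ be the set of vertices of the second kind, so $|S|\le\eta n$. Suppose $S$ is nonempty.

Let $\widetilde X$ equal $X$ on $S$ and $I$ elsewhere. Test the Hessian at $X$ with the random direction $v_i=v(\widetilde X_i)$. Edges not meeting $S$ contribute zero, since $h$ is invariant under conjugation.

For an edge leaving $S$, replacing $Z_{ij}$ by $\widetilde Z_{ij}=\widetilde X_iY_{ij}\widetilde X_j^T$ changes its contribution by at most $C\eta\delta/h(\widetilde Z_{ij})^2$. This is because the third derivatives of $h$ are $O(h^{-2})$. An inlier leaving $S$ has $h(\widetilde Z_{ij})\ge1$. By (16) and (17), the expected Hessian form is at most
$$-c|S|(n-|S|)+C|S|^2+C(\eta+\varepsilon)|S|n<0.$$
This is a contradiction. Hence $\max_i|X_i-I|\le C\eta\delta\le\delta/2$.

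*Step 4: uniqueness.* Let $X'$ be another second-order critical point, globally rotated to minimize $\sum_i|X_i'-X_i|^2$. By Step 3, $X'=e^vX$ with $|v|_\infty\le C\eta\delta$. Optimality of the rotation gives $\sum_i\sinh v_i=0$. Hence $|\sum_iv_i|\le\sum_i|v_i|^3$, and the mean $\bar v$ satisfies $\sum_i|v_i-\bar v|^2\ge|v|^2/2$.

The inlier graph is $\mathcal G(n,pq)$, so whp its Laplacian has spectral gap at least $cn$. Along $e^{tv}X$, $0\le t\le1$, every inlier has residual at most $\delta$. By (4),
$$\frac{d^2}{dt^2}f_\delta(e^{tv}X)\ge(cn/\delta-Cn)|v|^2.$$
The coefficient is positive, and the first derivative vanishes at both $t=0$ and $t=1$. Thus $v=0$. A global minimizer exists and is second-order critical, which completes the proof. ∎

### 6.2 Proof of Corollary 1

Take $\delta=C_0\log n/n$. The component of the open set $\{f_\delta<f_\delta(X)+1\}$ that contains $X$ is path connected and contains a local minimizer of $f_\delta$. By Theorem 3, that minimizer is a global rotation of $\widehat X$. Along a path to it, $f\le f(X)+\delta n^2+1$. We then rotate globally, which does not change $f$, and move each block by $O(\delta)$ to reach $X^*$. The last move changes $f$ by $O(\delta n^2)$. This proves (1).

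At $\widehat X$, each inlier has residual at most $\delta$. For $d\ge3$, a Haar rotation is within $t$ of $I$ with probability $O(t^3)$. So whp every outlier has $|Y_{ij}-I|\ge n^{-3/4}>2\delta$, and its residual at $\widehat X$ exceeds $\delta$. The inlier graph is whp connected, which proves (2). ∎
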